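# HARNACK INEQUALITIES IN OPTIMAL INVESTMENT WITH RESPECT TO RELATIVE PERTURBATIONS OF THE MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare optimal investment in two markets whose returns differ by relative errors of less than 100% in drift and volatility. For continuous returns and any utility with relative risk aversion between $1$ and $\gamma$, the utility gains from trading agree up to an explicit factor. The factor depends only on $\gamma$ and the errors, it is sharp, and its slope at zero error is $1+\sqrt\gamma$. No moment conditions are needed. In the same setting we find the exact error tolerance of the uncorrected optimal portfolio, beyond which its expected power utility can be $-\infty$. For quasi-left-continuous, locally square-integrable returns, we obtain a lower bound that is linear in the error, under nondegeneracy and domination conditions that include the jumps. In contrast, small martingale jumps added to a continuous model have worst-case factor exactly $\gamma$. Finally, among utilities with relative risk aversion bounded away from $0$ and $\infty$, a doubling condition characterizes those for which the gains in continuous models are comparable.

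*2020 Mathematics Subject Classification.* 91G10, 93E20, 60G44, 60H30.

*Key words and phrases.* Model misspecification, sharp inequality, semimartingale, incomplete market, robust portfolio.

## 1. Introduction

We ask how far the value of optimal investment can move when the returns $R$ of the traded stocks are replaced by $R'=R+\widetilde R$. Mostovyi and Sîrbu [MS24] answer this question for infinitesimal perturbations, by expanding the value function of $R+\varepsilon\widetilde R$ to second order. Their coefficients and their integrability hypotheses involve the optimizers of the base model, and their remainder depends on the model. The expansion therefore gives no guarantee for an error of a given size, and it cannot be evaluated until the base model is solved.

Some hypotheses of [MS24] are of a different kind: they say that the drift and the variance of $\widetilde R$ are dominated by those of $R$. We show that, for continuous returns, this domination alone determines the worst case.

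Let $G=u(x)-U(x)$ be the utility gain from trading. Let $\delta<1$ and $\sigma<1$ bound the relative errors in the drift and in the martingale part. In (a)–(c), the relative risk aversion takes values in $[1,\gamma]$.

(a) For continuous returns, in every dimension and on every horizon,
$$\frac{G(R)}{K\big(\frac{1+\sigma}{1-\delta}\big)}\le G(R')\le K\Big(\frac{1+\delta}{1-\sigma}\Big)G(R),\tag{1}$$
where
$$K(\rho):=\tfrac14\Big(\sqrt\gamma\,(\rho-1)+\sqrt{\gamma(\rho-1)^2+4\rho}\Big)^2.\tag{2}$$
Both constants are sharp. If $G(R)<\infty$, a single portfolio secures the lower bound in all the perturbed markets.

(b) For continuous returns, the *uncorrected* optimal portfolio has an exact tolerance. Within it, the portfolio keeps more than the fraction $1-1/\gamma$ of its gain in every model. Beyond it, its expected power utility is $-\infty$ in some model.

(c) For a class of models with jumps that dominate the jumps of the perturbation, a relative error $\varepsilon$ costs at most a fraction $C\varepsilon$ of the gain. This fails when small jumps are added to a continuous model. The worst-case retained fraction is then exactly $1/\gamma$.

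(d) For relative risk aversion bounded away from $0$ and $\infty$, an inequality of type (1) holds for continuous returns if and only if $z\mapsto U(xe^z)-U(x)$ is doubling at infinity.

For instance, let $\gamma=4$ and let the drift of a continuous model be wrong by at most 10%. The gain then lies between $0.72$ and $1.34$ times its nominal value, and a suitable portfolio secures the lower figure. The nominally optimal portfolio may nevertheless have expected utility $-\infty$.

As in [MS24], both markets share one filtration, and the errors are relative. The constant $C$ in (c) is not claimed to be sharp.

The main tool is an elementary inequality for $U$ (Lemma 3.1). It reduces a comparison of gains for a general utility to the supermartingale property of a product of three powers. In continuous models, this becomes a finite-dimensional minimax problem.

Qualitative stability is studied in [LŽ07], [KŽ11], and [Mos21]. The closest quantitative results are the expansions in [LMŽ18], [MS19], and [MS24]. The first of these contains error bounds for power utility, with constants given by moments of the model. Lipschitz estimates for bounded strategies appear in [BBBE20], and first-order sensitivities of robust problems in [BNP23]. For logarithmic utility, (1) with $K(\rho)=\rho^2$ follows at once from the classical formula for the value. We know of no earlier sharp bound of this kind for other utilities.

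Several ideas come from elsewhere. The question in (b) is modeled on the gain and phase margins of linear-quadratic regulators [Kal64], [SA77]. The minimax argument uses the familiar link between risk aversion and entropic robustness, see [Mae04]. The treatment of jumps uses Hellinger processes [JS03, Chapter IV] and the natural constraints of [KK07]. Examples based on Brownian hitting times appear in [FMW12], and the Hölder bound of Section 7 is used in [GR12]. Infinite values for risk aversion below one go back to [KO96].

Section 2 sets up the model, and Section 3 develops the comparison tools. The theorems behind (a)–(c) are stated in Section 4, and their bounds are proved in Section 5. Section 6 proves (d). Section 7 contains the extremal examples.

## 2. The model

We work on a stochastic basis $(\Omega,\mathcal F,(\mathcal F_t)_{t\in[0,T]},\mathbb P)$ that satisfies the usual conditions, with $\mathcal F_0$ trivial. The bank account pays no interest, and the stock returns form a $d$-dimensional semimartingale $R$ with $R_0=0$. We call $R$ a *continuous model* if
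$$R=M+\int_0^\cdot d\langle M\rangle\lambda,\qquad \Gamma:=\int_0^\cdot\lambda^\top d\langle M\rangle\lambda,\qquad \Gamma_T<\infty,\tag{3}$$
for a continuous local martingale $M$ and a predictable process $\lambda$. Such a model has the deflator $\mathcal E(-\lambda\cdot M)$, so it satisfies the condition of no unbounded profit with bounded risk (NUPBR).

### 2.1. Parametrization of perturbations

**Definition 2.1.** Let $R$ be a continuous model. A process $\widetilde R=\widetilde M+\int_0^\cdot d\langle M\rangle\zeta$, with $\widetilde M$ a continuous local martingale and $\zeta$ predictable, has *size* $(\delta,\sigma)$ if
$$\zeta^\top d\langle M\rangle\zeta\le\delta^2\,\lambda^\top d\langle M\rangle\lambda,\qquad d\langle\widetilde M\rangle\le\sigma^2d\langle M\rangle,$$
the latter in the sense of symmetric matrices. We write $\mathcal B(R,\delta,\sigma)$ for the set of the corresponding processes $R+\widetilde R$.

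For $d=1$, write $\widetilde M=\phi\cdot M+M^\perp$ with $d\langle M^\perp\rangle=\nu\,d\langle M\rangle$. The conditions become $|\zeta|\le\delta|\lambda|$ and $\phi^2+\nu\le\sigma^2$. These are the boundedness conditions in (6) and Assumptions 4.5 and 4.7 of [MS24]. For $d>1$ we measure errors in the norm given by the covariance matrix, whereas [MS24] use the Euclidean norm.

Unless stated otherwise, $\delta,\sigma\in[0,1)$ and $\delta+\sigma>0$. We set
$$\rho_-:=\frac{1+\sigma}{1-\delta},\qquad \rho_+:=\frac{1+\delta}{1-\sigma}.$$
Perturbations with jumps are introduced in Section 4.3.

### 2.2. Primal problem

The following assumption is in force everywhere except in Section 6.

**Assumption 2.2.** $U\in C^2(0,\infty)$, $U'>0$, and for a constant $\gamma>1$,
$$1\le A(w):=-\frac{wU''(w)}{U'(w)}\le\gamma,\qquad w>0.$$

We put $k:=\gamma-1$. By *power utility* we mean the case $A\equiv\gamma$.

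Fix $x>0$, and let $\mathcal X(R)$ be the set of nonnegative processes $x+H\cdot R$. The gains of a wealth process and of a model are
$$G[X]:=\mathbb E[U(X_T)]-U(x),\qquad G(R):=\sup_{X\in\mathcal X(R)}G[X]\in[0,\infty].$$
An expectation is $-\infty$ if the negative part is not integrable. For power utility we also use the logarithm of the certainty equivalent return,
$$m[X]:=-\tfrac1k\log\mathbb E\big[(X_T/x)^{-k}\big],\qquad m(R):=\sup_{X\in\mathcal X(R)}m[X].$$

In all proofs we normalize $x=1$, $U(1)=0$, and $U'(1)=1$. For power utility this gives $kG=1-e^{-km}$.

### 2.3. The dual optimizer

We use the following standard facts. They follow from [KS99, Theorem 3.2], with the polarity relations under NUPBR from [CCFM17]. Suppose that $R$ satisfies NUPBR and $G(R)<\infty$. Then there is a unique optimizer $X=x\mathcal E(\pi\cdot R)>0$, and $y:=\mathbb E[X_TU'(X_T)]$ is finite. Moreover, the positive martingale
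$$F_t:=y^{-1}\mathbb E[X_TU'(X_T)\mid\mathcal F_t]=:\mathcal E(N)_t$$
has the property that
$$FX^1/X\ \text{ is a supermartingale for every }X^1\in\mathcal X(R).\tag{4}$$
The measure $d\widehat{\mathbb P}:=F_T\,d\mathbb P$ is the one denoted by $\mathbb R$ in [MS24].

Infinite gains are handled by truncation. Let $U_n$ agree with $U$ on $(0,n]$ and have relative risk aversion
$$A(w)+\big((w-n)^+\wedge1\big)\big(\gamma-A(w)\big).$$
Then $U_n$ satisfies Assumption 2.2, is bounded above, and increases to $U$. By monotone convergence, its gains increase to those of $U$. It therefore suffices to prove inequalities between gains for utilities that are bounded above.

## 3. Elements of a comparison calculus

### 3.1. From supermartingales to gains

**Lemma 3.1.** *Let $X$ and $F$ be as in Section 2.3, let $X'$ be a strictly positive process, and let $\kappa\in(0,1)$. Set*
$$S:=F^\kappa X^{k\kappa}(X')^{-k}.$$
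*If $\mathbb E[S_T]\le1$, then $G[X']\ge\kappa G[X]$. For power utility, also $m[X']\ge\kappa\,m[X]$.*

*Proof.* Let $f(z):=U(e^z)$. Then $f(0)=0$, $f'(0)=1$, and $-f''/f'=A-1\in[0,k]$. Thus $f$ is concave and $e^{kz}f'(z)$ is nondecreasing. The second property gives
$$f(z+h)\ge f(z)+f'(z)\frac{1-e^{-kh}}k,\qquad z,h\in\mathbb R.\tag{5}$$

Given $z$ and $z'$, choose $h_0$ and $h_1$ such that
$$\kappa h_1+(1-\kappa)h_0=z'-\kappa z,\qquad f'(z)e^{-kh_1}=e^{-kh_0}.$$
Both sides of the second equation then equal $f'(z)^\kappa e^{k(\kappa z-z')}$. By concavity, $f(z')\ge\kappa f(z+h_1)+(1-\kappa)f(h_0)$. Applying (5) at $z$ and at $0$ yields
$$f(z')\ge\kappa f(z)+\frac1k\Big(\kappa f'(z)+1-\kappa-f'(z)^\kappa e^{k(\kappa z-z')}\Big).$$

Take $z=\log X_T$ and $z'=\log X'_T$. The last bracket becomes $\kappa yF_T+1-\kappa-y^\kappa S_T$. It is integrable, with mean at least $\kappa y+1-\kappa-y^\kappa\ge0$. This proves the first claim.

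For power utility, $F_T=X_T^{-k}/y$, so the hypothesis reads $\mathbb E[(X_T')^{-k}]\le\mathbb E[X_T^{-k}]^\kappa$. □

### 3.2. Volatility vectors

Given finitely many continuous local martingales, choose a continuous increasing adapted process $D$ that dominates their covariations. The rows of the square root of their covariance density assign to each of them a predictable *volatility* in a Euclidean space $\mathbb H$. The assignment extends linearly to stochastic integrals, and inner products of volatilities are densities of covariations. Drifts are also understood as densities with respect to $D$.

Let $R$ be a continuous model and $R'\in\mathcal B(R,\delta,\sigma)$. Let $E\subset\mathbb H$ be the span of the volatilities of the components of $M$, and let $P$ be the orthogonal projection onto $E$. Let $l,\tilde l\in E$ be the volatilities of $\lambda\cdot M$ and $\zeta\cdot M$.

If $\alpha\cdot R$ has volatility $p\in E$, its drift is $p^\top l$, while $\alpha\cdot R'$ has
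$$\text{drift }\ p^\top(l+\tilde l)\ \text{ and volatility }\ p+\tilde p,\qquad|\tilde l|\le\delta|l|,\quad|\tilde p|\le\sigma|p|.\tag{6}$$
The maximal Sharpe ratio of $R'$ is thus at most $\rho_+|l|$. Taking $p=l$ shows that it is at least $|l|/\rho_-$. Hence $R'$ is a continuous model with the same integrands as $R$, and its process $\Gamma'$ satisfies
$$\rho_-^{-2}\,\Gamma\le\Gamma'\le\rho_+^2\,\Gamma.\tag{7}$$

We will use the following *product rule*. Suppose that one positive supermartingale is continuous and another has no continuous martingale part. Then their covariation vanishes, so their product is a supermartingale.

**Lemma 3.2.** *In Lemma 3.1, let $X$ and $X'$ be stochastic exponentials of continuous semimartingales with drifts $\mu,\mu'$ and volatilities $q,q'$. Let $\eta$ be the volatility of $N^c$, and put $\xi:=q+\eta/k$. Then $S=S^0\mathcal E(N^d)^\kappa$, where $S^0$ is continuous and its stochastic logarithm has drift $k\Theta$, with*
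$$\Theta:=\kappa\Big(\mu-\frac{|q|^2}2-\frac{|\eta|^2}{2k}\Big)-\mu'+\frac{|q'|^2}2+\frac k2|\kappa\xi-q'|^2.\tag{8}$$
*If $\Theta\le0$, then $\mathbb E[S_T]\le1$.*

*Proof.* We have $F=\mathcal E(N^c)\mathcal E(N^d)$. The process $\log S^0$ has volatility $k(\kappa\xi-q')$ and drift
$$-\tfrac\kappa2|\eta|^2+k\kappa\big(\mu-\tfrac12|q|^2\big)-k\big(\mu'-\tfrac12|q'|^2\big).$$
Itô's formula gives (8). Since $\mathcal E(N^d)^\kappa$ is a supermartingale, the last claim follows from the product rule. □

Suppose that $X$ is optimal in the continuous model $R$. The stochastic logarithm of $F\mathcal E(\alpha\cdot R)/X$ has drift $(p-q)^\top(l+\eta-q)$, which is nonpositive by (4). Taking $p=l+P\eta$ gives $q=l+P\eta$. Substituting $\eta=k(\xi-q)$ and $\mu=q^\top l$, we obtain
$$l=\gamma q-kP\xi,\qquad \mu-\frac{|q|^2}2-\frac{|\eta|^2}{2k}=\frac\gamma2|q|^2-\frac k2|\xi|^2.\tag{9}$$

## 4. Comparison theorems

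### 4.1. The value function

**Theorem 4.1.** *Let Assumption 2.2 hold, and let $R$ be a continuous model.*

1. *Every $R'\in\mathcal B(R,\delta,\sigma)$ satisfies*
$$K(\rho_-)^{-1}G(R)\le G(R')\le K(\rho_+)G(R).$$
2. *If $G(R)<\infty$, there is one predictable process $\alpha$ such that*
$$G[x\mathcal E(\alpha\cdot R')]\ge K(\rho_-)^{-1}G(R)\quad\text{for all }R'\in\mathcal B(R,\delta,\sigma).$$
3. *For power utility, both assertions also hold with $m$ in place of $G$. In models with one stock, each of the two constants is attained for $m$ and approached for $G$.*

**Remark 4.2.** We have $K(1)=1$ and $K'(1)=1+\sqrt\gamma$. Let $u(x,\varepsilon)$ be the value function of $R+\varepsilon\widetilde R$, where $\widetilde R$ has any finite size $(\delta,\sigma)$. If $u(x,0)<\infty$, then
$$\limsup_{\varepsilon\to0}\frac{|u(x,\varepsilon)-u(x,0)|}{|\varepsilon|}\le(1+\sqrt\gamma)(\delta+\sigma)\big(u(x,0)-U(x)\big).$$
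For continuous returns, this bounds the first-order coefficient of [MS24, Theorem 4.11] without reference to the optimizers. Since the constants do not depend on $T$, the bounds for $m$ also pass to long-run rates $\liminf_{T\to\infty}m/T$.

### 4.2. The uncorrected strategy

Set $\kappa_0:=1-2\delta-2\sigma-\sigma^2$ and
$$\Phi(\kappa):=k\,\frac{\big(1-\delta-\kappa(1+\sigma)\big)^2}{\kappa(1-\kappa)}+\gamma(\kappa-\kappa_0),\qquad\kappa\in(0,1).$$
The fraction equals
$$\frac{(1-\delta)^2}\kappa+\frac{(\delta+\sigma)^2}{1-\kappa}-(1+\sigma)^2.$$
Hence $\Phi$ is strictly convex and tends to $\infty$ at both endpoints.

**Theorem 4.3.** *Let Assumption 2.2 hold, and let $\pi$ denote the optimal proportions for the base model $R$.*

1. *Suppose that $\min\Phi\le0$, and let $\kappa^*$ be the largest zero of $\Phi$. Then $\kappa^*>1-1/\gamma$. For every continuous model $R$ with $G(R)<\infty$,*
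$$G[x\mathcal E(\pi\cdot R')]\ge\kappa^*G(R),\qquad R'\in\mathcal B(R,\delta,\sigma).$$
*For power utility the same holds for $m$, and $\kappa^*$ cannot be increased in either inequality.*
2. *Suppose that $\min\Phi>0$. Then, for power utility, there are a continuous model $R$ with one stock and $R'\in\mathcal B(R,\delta,\sigma)$ such that $G[x\mathcal E(\pi\cdot R')]=-\infty$.*

**Remark 4.4.** For $\sigma=0$, identity (12) below shows that the first case occurs exactly when
$$(\gamma-1)\delta^2\le\theta(\theta-2\delta)(1-\gamma\theta)\quad\text{for some }\theta\in(0,1/\gamma).$$
The largest such $\delta$ is about $0.116$ for $\gamma=2$ and $0.029$ for $\gamma=5$. As $\gamma\to\infty$, it is asymptotic to $\frac2{3\sqrt3}\gamma^{-3/2}$. The portfolio of Theorem 4.1 tolerates every $\delta<1$.

### 4.3. Perturbations with jumps

Let $(R,\widetilde R)$ be a quasi-left-continuous, locally square-integrable semimartingale. For a continuous increasing adapted process $D$, write
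$$R=M+b\cdot D,\quad \widetilde R=\widetilde M+\tilde b\cdot D,\quad\langle M\rangle=\Sigma\cdot D,\quad\langle\widetilde M\rangle=\widetilde\Sigma\cdot D,\quad\langle M^c\rangle=c\cdot D.$$
Let $\nu(dv,d\tilde v)\,dD$ be the compensator of the jump measure of $(R,\widetilde R)$. The set of solvent proportions and the corresponding mean-variance value are
$$\mathcal C:=\{\alpha\in\mathbb R^d:\alpha^\top v\ge-1\ \ \nu\text{-a.e.}\},\qquad\mathfrak h:=\sup_{\alpha\in\mathcal C}\big(\alpha^\top b-\alpha^\top\Sigma\alpha\big).$$

**Assumption 4.5.** $R$ satisfies NUPBR. For constants $\Lambda\ge1$ and $\varepsilon>0$, the following hold $d\mathbb P\otimes dD$-a.e., for all $\alpha\in\mathcal C$:

- (J0) $\alpha^\top\Sigma\alpha\le\Lambda\big(\alpha^\top c\alpha+\int(|\alpha^\top v|^2\wedge1)\,d\nu\big)$;
- (J1) $\widetilde\Sigma\le\varepsilon^2\Sigma$;
- (J2) $|\alpha^\top\tilde v|\le\varepsilon(1+|\alpha^\top v|)$, $\nu$-a.e.;
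- (J3) $|\alpha^\top\tilde b|\le\varepsilon\big(|\alpha^\top b|+\alpha^\top\Sigma\alpha+\mathfrak h\big)$.

These conditions involve only the characteristics, and not the utility or the optimizers. A continuous model with a perturbation of size $(\varepsilon,\varepsilon)$ satisfies them with $\Lambda=1$. Section 7.3 gives examples with jumps.

**Theorem 4.6.** *There is a constant $C=C(\gamma,\Lambda)$ with the following property. If Assumptions 2.2 and 4.5 hold and $C\varepsilon<1$, then $R'=R+\widetilde R$ satisfies*
$$G(R')\ge(1-C\varepsilon)G(R).$$
*If $G(R)<\infty$, the proportions $(1-4\varepsilon)\pi$ secure this bound. If Assumption 4.5 also holds for $(R',-\widetilde R)$, then $G(R')\le(1-C\varepsilon)^{-1}G(R)$. For power utility, the same statements hold for $m$.*

Condition (J2) does not allow jumps to be added to a continuous model. The next theorem identifies the worst case when they are added.

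**Theorem 4.7.** *Let Assumption 2.2 hold, and let $R$ be a continuous model. Let $J$ be a purely discontinuous, locally square-integrable martingale with $J_0=0$ and*
$$d\langle J\rangle\le\varepsilon^2d\langle M\rangle,\qquad\lambda^\top\Delta J\ge-\tfrac12,\qquad 0<\varepsilon\le\sqrt{\tfrac{\gamma-1}{4\gamma}}.$$
*Then the myopic proportions $\lambda/\gamma$ satisfy*
$$G\big[x\mathcal E\big(\gamma^{-1}\lambda\cdot(R+J)\big)\big]\ge G(R)/\gamma.$$
*For power utility the same holds for $m$. In that case, for every such $\varepsilon$, the infima of $G(R+J)/G(R)$ and $m(R+J)/m(R)$ over these pairs with $G(R)>0$ equal $1/\gamma$. This remains true if we also require $|\Delta J|\le\varepsilon$.*

## 5. Proofs of the comparison theorems

The sharpness assertions and Theorem 4.3(2) are proved in Section 7. The other assertions are proved here.

### 5.1. Preliminary results

**Lemma 5.1.** *For $\rho>1$, the number $K=K(\rho)$ satisfies $K>\rho^2$ and*
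$$(K-\rho^2)(K-1)=kK(\rho-1)^2.\tag{10}$$
*Moreover, for all real $a$ and $r$,*
$$\big(\rho a+(\rho-1)r\big)^2+r^2/k\le K\big(a^2+r^2/k\big).$$

*Proof.* Expression (2) increases with $\gamma$ and equals $\rho^2$ at $\gamma=1$. It also gives $K-\rho=\sqrt{\gamma K}(\rho-1)$, whose square is (10).

The difference of the two sides of the last inequality is a quadratic form in $(a,r)$. Its coefficient of $a^2$ is $K-\rho^2>0$, and its determinant vanishes by (10). □

**Lemma 5.2.** *Let $E\subset\mathbb H$ be a subspace with projection $P$, and let $l\in E$, $q,\eta\in\mathbb H$, $\mu\in\mathbb R$, and $\xi=q+\eta/k$. Suppose that, for some $\rho_0\ge1$,*
$$\mu+q^\top h\le|q|\big(\rho_0|l+Ph|+(\rho_0-1)|h|\big),\qquad h\in\mathbb H.\tag{11}$$
*Let $\delta,\sigma\in[0,1)$, possibly both zero, be such that $\rho:=\rho_0\frac{1+\sigma}{1-\delta}>1$, and put $\kappa=1/K(\rho)$. Then*
$$\Psi(p):=\kappa\Big(\mu-\frac{|q|^2}2-\frac{|\eta|^2}{2k}\Big)-p^\top l+\delta|p||l|+\frac{(1+\sigma)^2}2|p|^2+\frac k2\big(|\kappa\xi-p|+\sigma|p|\big)^2$$
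*has a unique minimizer $\hat p$ on $E$. It satisfies $\Psi(\hat p)\le0$ and $|\hat p|\le2|l|+\sqrt k|\xi|$.*

*Proof.* The function $\Psi$ is strictly convex and coercive. The inequality $\Psi(\hat p)\le\Psi(0)$ gives $|\hat p|^2-2|\hat p||l|\le k|\xi|^2$, and the bound on $|\hat p|$ follows.

Next, write
$$\frac k2\big(|\kappa\xi-p|+\sigma|p|\big)^2=\max_{(h,r):\,|h|\le r}\Big\{h^\top(\kappa\xi-p)+\sigma r|p|-\frac{r^2}{2k}\Big\}.$$
Thus $\Psi(p)$ is the maximum over the cone $\{|h|\le r\}$ of
$$\kappa\Big(\mu+q^\top h-\frac{|q|^2}2\Big)+\frac\kappa k\Big(\eta^\top h-\frac{|\eta|^2}2\Big)-\frac{r^2}{2k}+\Big[-p^\top(l+h)+|p|(\delta|l|+\sigma r)+\frac{(1+\sigma)^2}2|p|^2\Big].$$
This continuous function is convex and coercive in $p$. It is concave in $(h,r)$ and tends to $-\infty$ as $r\to\infty$. It therefore has a saddle point [ET76, Proposition VI.2.2]. So it suffices to show that its minimum over $p\in E$ is nonpositive for each $(h,r)$.

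Put $a:=|l+Ph|$. The minimum of the square bracket is $-a_1^2/2$, where
$$a_1:=\frac{(a-\delta|l|-\sigma r)^+}{1+\sigma}.$$
Since $|l|\le a+r$, we have $(1-\delta)a\le(1+\sigma)a_1+(\delta+\sigma)r$. Consequently,
$$\rho_0a+(\rho_0-1)r\le\rho a_1+(\rho-1)r.$$
By (11), the first term is at most $\frac\kappa2(\rho a_1+(\rho-1)r)^2$. The second term is at most $\kappa r^2/(2k)$. Hence the minimum is at most
$$\frac\kappa2\Big(\big(\rho a_1+(\rho-1)r\big)^2+\frac{r^2}k\Big)-\frac12\Big(a_1^2+\frac{r^2}k\Big),$$
which is nonpositive by Lemma 5.1. □

### 5.2. Constructing the bounds for a continuous base model

*Proof of Theorem 4.1.* By Section 2.3, we may suppose that the relevant optimizers exist.

*Lower bound.* Let $X$ be optimal for $R$. Then $q\in E$ and $\mu=q^\top l$, so (11) holds with $\rho_0=1$. Apply Lemma 5.2 at each $(\omega,t)$, using the volatilities of $(M,N^c)$ and the clock $D=\operatorname{tr}\langle M\rangle+\langle N^c\rangle$.

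The minimizer $\hat p$ is predictable by the measurable maximum theorem, and $\int_0^T|\hat p|^2dD<\infty$. It is therefore the volatility of $\alpha\cdot R$ for an $R$-integrable process $\alpha$. This process does not depend on the perturbation.

Now take $R'\in\mathcal B(R,\delta,\sigma)$ and $X'=\mathcal E(\alpha\cdot R')$. Adjoining $\widetilde M$ to $(M,N^c)$ does not change the inner products that determine $\Psi(\hat p)$. By (6) and (8), $\Theta\le\Psi(\hat p)\le0$ for $\kappa=1/K(\rho_-)$. Lemmas 3.2 and 3.1 give the second assertion and the lower bound.

*Upper bound.* Let $X$ be optimal for $R'$. By (6), $q=p+\tilde p$ and $\mu=p^\top(l+\tilde l)$ for some $p\in E$. For $h\in\mathbb H$ and $a=|l+Ph|$,
$$\mu+q^\top h\le|p|\big(a+\delta|l|+\sigma|h|\big)\le\frac{|q|}{1-\sigma}\big((1+\delta)a+(\delta+\sigma)|h|\big).$$
This is (11) with $\rho_0=\rho_+$. Apply Lemma 5.2 with both of its error parameters equal to zero. As above, it produces $X'\in\mathcal X(R)$ with $\Theta=\Psi(\hat p)\le0$ for $\kappa=1/K(\rho_+)$. Hence $G(R)\ge G(R')/K(\rho_+)$.

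In both cases Lemma 3.1 also gives the bound for $m$. □

*Proof of Theorem 4.3(1).* With $\theta=1-\kappa$, expanding the square in $\Phi$ gives
$$\Phi(\kappa)=\Big(\gamma-\frac k\kappa\Big)(\kappa-\kappa_0)+k\,\frac{(\delta+\kappa\sigma)^2+\theta\sigma(\sigma+2\theta)}{\kappa\theta}.\tag{12}$$
Let $\kappa=\kappa^*$. The definition of $\Phi$ shows that $\kappa\le\kappa_0$. The last term of (12) is positive, so $\gamma>k/\kappa$. That is, $\kappa^*>1-1/\gamma$.

Let $X'=\mathcal E(\pi\cdot R')$, so that $q'=q+\tilde q$ with $|\tilde q|\le\sigma|q|$. Choose $e\in E$ with $|e|=|q|$ and $e^\top l=|q||l|$. By (6) and (9),
$$\mu'\ge(q-\delta e)^\top l=(q-\delta e)^\top(\gamma q-k\xi).$$
Inserting this and (9) into (8), we obtain
$$2\Theta\le-k\kappa\theta|\xi|^2+2k\xi^\top(\theta q-\delta e-\kappa\tilde q)+\gamma\big(\kappa|q|^2-2(q-\delta e)^\top q+|q+\tilde q|^2\big).$$
Maximizing over $\xi$ gives
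$$2\Theta\le\frac k{\kappa\theta}|\theta q-\delta e-\kappa\tilde q|^2+\gamma\big(\kappa|q|^2-2(q-\delta e)^\top q+|q+\tilde q|^2\big).$$

For fixed $|q|=|e|$, the right side is affine in the four quantities $q^\top\tilde q$, $q^\top e$, $e^\top\tilde q$, and $|\tilde q|^2$. The respective coefficients are
$$2,\qquad2\delta(\gamma-k/\kappa),\qquad2k\delta/\theta,\qquad\gamma+k\kappa/\theta,$$
and all are nonnegative. Each of the four quantities is largest when $e=q$ and $\tilde q=\sigma q$. Hence $2\Theta\le|q|^2\Phi(\kappa^*)=0$, and Lemmas 3.2 and 3.1 apply. □

*Proof of the bound in Theorem 4.7.* We may suppose that $G(R)<\infty$. Let $\kappa=1/\gamma$ and $L=\lambda\cdot J$. The myopic wealth process is $X'=\mathcal E(\gamma^{-1}\lambda\cdot R)\,\mathcal E(L/\gamma)>0$.

Apply Lemma 3.2 to its first factor, for which $q'=l/\gamma$ and $\mu'=|l|^2/\gamma$. By (9), $\gamma|q|\le|l+k\xi|$, and so
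$$2\gamma^2\Theta\le|l+k\xi|^2-k\gamma|\xi|^2+(1-2\gamma)|l|^2+k|\xi-l|^2=-k|l|^2.$$
Since $2k\varepsilon^2/\gamma\le k^2/(2\gamma^2)$, the process $S^0e^{2k\varepsilon^2\Gamma/\gamma}$ is a continuous supermartingale.

For $j\ge-1/2$, Bernoulli's inequality gives
$$(1+j/\gamma)^{-\gamma}-1+j\le\frac{j^2}{1+j}\le2j^2.$$
Together with Itô's formula and $d\langle L\rangle\le\varepsilon^2d\Gamma$, this shows that $\bar S:=\mathcal E(L/\gamma)^{-\gamma}e^{-2\varepsilon^2\Gamma}$ is a supermartingale. So is the geometric mean $\mathcal E(N^d)^{1/\gamma}\bar S^{k/\gamma}$, which has no continuous martingale part. By the product rule,
$$S=\big(S^0e^{2k\varepsilon^2\Gamma/\gamma}\big)\big(\mathcal E(N^d)^{1/\gamma}\bar S^{k/\gamma}\big)$$
is a supermartingale. Lemma 3.1 completes the proof. □

### 5.3. Constructing the bound with jumps

*Proof of Theorem 4.6.* We may suppose that $G(R)<\infty$ and $\varepsilon\le1/14$. In Steps 1–3, $C$ denotes constants that depend only on $\Lambda$.

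*Step 1: a drift formula.* Assumption 4.5 does not depend on the choice of the clock, so we let $D$ also dominate $\langle N^c\rangle$. We extend $\nu$ to the compensator of the marks
$$(v,\tilde v,n)=(\Delta R,\Delta\widetilde R,1+\Delta N),$$
recorded at the jump times of $(R,\widetilde R)$. Since $X>0$, we have $z:=\pi^\top v>-1$, $\nu$-a.e., and in particular $\pi\in\mathcal C$.

As $\pi\cdot R$ is a semimartingale, the right side of (J0) at $\alpha=\pi$ is $dD$-integrable. Hence so is $s:=\pi^\top\Sigma\pi$, and $\pi\cdot R$ is special, with drift $\mu=\pi^\top b$. Let $q$ and $\eta$ be the volatilities of $\pi\cdot M^c$ and $N^c$, and put
$$h:=\eta-q,\qquad w:=\frac n{1+z}.$$

Let $X^1>0$ be the stochastic exponential of an integral with respect to $(R,\widetilde R)$ that is special, with drift $\mu_1$, continuous volatility $q_1$, and jumps $z_1$. Let $\beta\in\mathbb R$. By Itô's formula, the stochastic logarithm of $F(X^1/X)^\beta$ is the sum of a local martingale, a continuous drift, and the sum over the marks of
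$$g:=n\Big[\Big(\frac{1+z_1}{1+z}\Big)^\beta-1\Big]-\beta(z_1-z).$$
When it is special, its total drift is
$$\beta\big(\mu_1-\mu+(q_1-q)^\top h\big)+\frac{\beta(\beta-1)}2|q_1-q|^2+\int g\,d\nu.\tag{13}$$

If $F(X^1/X)^\beta$ is a supermartingale, the integral converges absolutely and (13) is nonpositive. Conversely, suppose that (13), with $g$ replaced by a nonnegative majorant, is at most a $dD$-integrable process $\mathfrak r$. Then $F(X^1/X)^\beta e^{-\mathfrak r\cdot D}$ is a supermartingale.

*Step 2: estimates from optimality.* By (4), $1/X$ and $X^{-1/2}$ are $\widehat{\mathbb P}$-supermartingales. Take $X^1=1$ in (13), with $\beta=1$ and then $\beta=1/2$. The resulting drifts are $-\mathfrak a$ and $-\mathfrak b_2$, where
$$\mathfrak a:=\mu+q^\top h+\int z(w-1)\,d\nu\ge0,\qquad\mathfrak b_2:=\frac{\mathfrak a}2+\frac{|q|^2}8+\frac12\int(\sqrt n-\sqrt w)^2d\nu.$$
The stochastic logarithm of the supermartingale $\sqrt F$ is
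$$\tfrac12N-\tfrac18\langle N^c\rangle-\tfrac12\sum\big(\sqrt{1+\Delta N}-1\big)^2.$$
Set
$$\mathfrak b_1:=\frac{|\eta|^2}8+\frac12\int(\sqrt n-1)^2d\nu,\qquad B_i:=\mathfrak b_i\cdot D.$$
It follows that $B_1$ and $B_2$ are finite, and that
$$S_1:=F^{-1/2}e^{B_1}\quad\text{and}\quad S_2:=X^{-1/2}e^{B_2}$$
are $\widehat{\mathbb P}$-supermartingales.

Let $\mathfrak b:=\mathfrak b_1+\mathfrak b_2$ and $\chi:=(\sqrt n-1)^2+(\sqrt w-1)^2$. Then
$$\mathfrak a+|q|^2+|h|^2+\int\chi\,d\nu\le C\mathfrak b.$$
Since $z=n/w-1$, we also have, for every $z_1\ge-1$,
$$z^2\wedge1\le C\chi,\qquad|z(w-1)|\le C(z^2+\chi),\qquad z_1(w-1)\ge-z_1^2-3\chi.\tag{14}$$
For the first inequality, either both $n$ and $w$ lie in $[1/4,4]$, or $\chi\ge1/4$. For the other two, use $|w-1|\le3\sqrt\chi$ when $w\le4$. When $w>4$, use $|z|w=|n-w|\le C\chi$ and $w-1\le3\chi$.

The first inequality in (14) and (J0) give $s\le C\mathfrak b$. The second inequality and the definition of $\mathfrak a$ then give $|\mu|\le C\mathfrak b$.

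Next, let $\alpha$ be a bounded predictable process with values in $t\mathcal C$, for some $t\in(0,1)$. Apply (4) and (13) with $X^1=\mathcal E(\alpha\cdot R)$ and $\beta=1$. This yields
$$\alpha^\top b+q_1^\top h+\int z_1(w-1)\,d\nu\le\mathfrak a.$$
By the third inequality in (14),
$$\alpha^\top b-\alpha^\top\Sigma\alpha\le\mathfrak a+\tfrac14|h|^2+3\int\chi\,d\nu.$$
Countably many such processes $\alpha$ are pointwise dense in the predictable closed convex set $\mathcal C$. Altogether,
$$s+|\mu|+\mathfrak h\le C\mathfrak b.\tag{15}$$
By (J1), (J3), and (15), the process $\pi$ is $\widetilde R$-integrable.

*Step 3: the perturbed wealth.* Let $X'=\mathcal E((1-4\varepsilon)\pi\cdot R')$, with parameters $\mu',q',z'$. Put $\tilde z:=\pi^\top\tilde v$ and
$$r:=\frac{z'-z}{\varepsilon(1+z)}=\frac{(1-4\varepsilon)\tilde z-4\varepsilon z}{\varepsilon(1+z)},\qquad\text{so that}\qquad\frac{1+z'}{1+z}=1+\varepsilon r.$$
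By (J2), we have $0\le z'-z\le6\varepsilon$ on $\{z<-1/2\}$. On $\{z\ge-1/2\}$,
$$|r|\le7,\qquad|r|\le2|\tilde z|/\varepsilon+8|z|.$$
In particular, $X'>0$.

Use (13) with $X^1=X'$ and $\beta=-1/\varepsilon$. By (J1), (J3), and (15),
$$|\mu'-\mu|\le C\varepsilon\mathfrak b,\qquad|q'-q|\le5\varepsilon\sqrt s.$$
So the terms outside the integral are at most $C\mathfrak b$.

On $\{z<-1/2\}$ we have $g\le6\le24z^2$. On $\{z\ge-1/2\}$, the quantity $j:=(1+\varepsilon r)^{-1/\varepsilon}-1$ satisfies $|j|\le C|r|$ and $|j+r|\le Cr^2$. Distinguishing $n\le4$ from $n>4$, we get
$$g=(n-1)j+(j+r)+rz\le C(r^2+z^2+\chi).$$
By (J1), $\int_{\{z\ge-1/2\}}r^2d\nu\le Cs$. Therefore, for some $C_1=C_1(\Lambda)$,
$$S_3:=(X'/X)^{-1/\varepsilon}e^{-C_1(B_1+B_2)}$$
is a $\widehat{\mathbb P}$-supermartingale.

*Step 4: conclusion.* Let $\theta=\gamma C_1\varepsilon$ and $\kappa=1-\theta$. Both $2\theta$ and $2k\theta$ are at least $kC_1\varepsilon$, so
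$$S/F=F^{-\theta}X^{-k\theta}(X'/X)^{-k}\le S_1^{2\theta}S_2^{2k\theta}S_3^{k\varepsilon}.$$
If $2\gamma\theta+k\varepsilon\le1$, Hölder's inequality under $\widehat{\mathbb P}$ gives $\mathbb E[S_T]\le1$. Lemma 3.1 now proves the lower bounds with
$$C(\gamma,\Lambda)=\max\{14,\ 2\gamma^2C_1+k\}.$$
The upper bound follows by exchanging $R$ and $R'$. □

## 6. Characterization of the utilities with comparable gains

In this section, $U\in C^2(0,\infty)$, $U'>0$, and $0<c_1\le A\le c_2<\infty$, as in [MS24]. Set $f(z):=U(xe^z)-U(x)$. Models range over all stochastic bases.

**Theorem 6.1.** *The following are equivalent.*

1. *$\limsup_{z\to\infty}f(2z)/f(z)<\infty$.*
2. *For all $\delta,\sigma\in[0,1)$, there is a constant $C$ such that $C^{-1}G(R)\le G(R')\le CG(R)$ for all continuous models $R$ and all $R'\in\mathcal B(R,\delta,\sigma)$.*
3. *For every continuous model with $G(R)<\infty$, there is $\varepsilon>0$ such that $G\big(R+\varepsilon\int_0^\cdot d\langle M\rangle\lambda\big)<\infty$.*

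*In this case there is a constant $C=C(U,x)$ such that every continuous model satisfies*
$$C^{-1}\,\mathbb E[f(\Gamma_T)]\le G(R)\le C\,\mathbb E[f(\Gamma_T)].\tag{16}$$

The first condition fails for constant relative risk aversion below one. The lower bound in Assumption 2.2 therefore cannot be replaced by a smaller constant.

*Proof.* Assume the first condition. Since $f'(0)>0$, we have $f(2z)\le Cf(z)$ for all $z\ge0$, and $f$ grows at most polynomially. The Burkholder–Davis–Gundy inequality for moderate functions [RY99, Theorem IV.4.10] gives
$$\mathbb E[f(\sup|L|)]\le C\,\mathbb E\big[f(\langle L\rangle_T^{1/2})\big]$$
for every continuous local martingale $L$ with $L_0=0$.

Let $L=\lambda\cdot M$ and $Z=\mathcal E(-L)$, so that $1/Z=\mathcal E(\lambda\cdot R)$. Let $\tau$ be the first time at which $|L|+\Gamma=1$, capped at $T$, and let $O:=\{|L_\tau|+\Gamma_\tau=1\}$. Outside $O$ we have $\tau=T$. Also,
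$$\mathbb P(O)\le2\,\mathbb E[L_\tau^2+\Gamma_\tau]=4\,\mathbb E[\Gamma_\tau]\le C\,\mathbb E[f(\Gamma_T)].\tag{17}$$

*Upper bound in (16).* Let $\psi(y):=1+\sup_{w>0}(U(w)-wy)$. Then $\psi(1)=0$ and $G(R)\le\mathbb E[\psi(Z_T)]$. Itô's formula gives $\mathbb E[\psi(Z_\tau)]\le C\,\mathbb E[\Gamma_\tau]$.

Since $A\ge c_1$, we have $\psi(e^{-z})\le1+f(z^+/c_1)$. Thus
$$\psi(Z_T)-\psi(Z_\tau)\le C\big(1_O+f(|L_T-L_\tau|)+f(\Gamma_T)\big).$$
Moreover,
$$\mathbb E[f(|L_T-L_\tau|)]\le C\,\mathbb E\big[f\big(\sqrt{\Gamma_T-\Gamma_\tau}\big)\big]\le C\big(\mathbb P(O)+\mathbb E[f(\Gamma_T)]\big).$$
With (17), this proves the upper bound.

*Lower bound in (16).* Invest the proportions $\lambda/c_2$ until $\tau$. The wealth $X$ stays in a fixed compact subset of $(0,\infty)$, and the drift of $U(X)$ is at least $XU'(X)\,d\Gamma/(2c_2)$. Hence
$$\mathbb P(O)\le4\,\mathbb E[\Gamma_\tau]\le CG(R).$$

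Next let $Y_t:=Z_{t\wedge\tau}/Z_t$, with running maximum $Y^*$, and let $\ell:=\log Y_T^*$. The Azéma–Yor process [AY79]
$$X:=\tfrac12\Big(\sqrt{Y^*}+\frac Y{\sqrt{Y^*}}\Big)=1+\frac1{2\sqrt{Y^*}}\cdot Y$$
is a wealth process. It satisfies $X_T\ge e^{\ell/2}/2$, and outside $O$ we have $X_T=1$ and $\ell=0$. Therefore
$$\mathbb E[f(\ell/4)]\le G(R)+C\,\mathbb P(O)\le CG(R).$$

On the event $\{\Gamma_T-\Gamma_\tau>t,\ \ell\le t/4\}$, we have $L-L_\tau\le-t/4$ at the time when $\Gamma-\Gamma_\tau$ reaches $t$. By the exponential supermartingale inequality, this event has probability at most $\mathbb P(O)e^{-t/32}$. Integrating against $df(t)$ gives
$$\mathbb E[f(\Gamma_T-\Gamma_\tau)]\le\mathbb E[f(4\ell)]+C\,\mathbb P(O)\le CG(R).$$
Since $f(\Gamma_T)\le C\big(\Gamma_\tau+f(\Gamma_T-\Gamma_\tau)\big)$, the lower bound follows.

*The equivalences.* The second condition follows from (7), (16), and the doubling property. It clearly implies the third. It remains to show that the third fails when the first does.

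Let $g(t)$ be the gain in the Black–Scholes model with $\Gamma_T=t>0$. It is finite, positive, and nondecreasing in $t$. We claim that the first condition holds if
$$\sup_{t\ge1}g(\rho t)/g(t)<\infty\quad\text{for some }\rho>1.$$

Indeed, $g$ is then doubling and grows at most polynomially. The wealth process $(1+1/Z)/2$ shows that $f(t/4)\le2g(t)+C$, so $f$ also grows at most polynomially. For any wealth process $X$ and any $z\ge2t$,
$$\mathbb P(\log X_T>z)\le\mathbb P(X_TZ_T>e^{z/2})+\mathbb P(L_T>z/4)\le2e^{-z/16}.$$
Hence $g(t)\le f(2t)+C$. For $t\ge1$ we obtain
$$f(4t)\le2g(16t)+C\le Cf(2t),$$
which proves the claim.

If the first condition fails, there are therefore $t_n\ge1$ with $g((1+1/n)t_n)\ge4^ng(t_n)$. Keep $R$ constant until $T/2$. At that time, reveal an independent index $n$, drawn with probabilities $p_n$ proportional to $2^{-n}/g(t_n)$. Then run a Black–Scholes model with $\Gamma_T=t_n$.

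The gain of this model is $\sum p_ng(t_n)<\infty$. After its drift is multiplied by $1+\varepsilon$, the gain is $\sum p_ng((1+\varepsilon)^2t_n)=\infty$, for every $\varepsilon>0$. □

## 7. Examples

In Sections 7.1 and 7.2, $U$ is the power utility.

### 7.1. A Black–Scholes model that closes at a hitting time

Let $W$ be a Brownian motion, let $a,\beta>0$, and set
$$\tau:=\inf\{t:W_t+\beta t=a\}.$$
All processes below are stopped at the finite time $\tau$. The time change $t\mapsto t/(T-t)$ turns them into continuous models on $[0,T]$.

Recall that $\mathbb E[e^{r\tau}]=\exp\big(a(\beta-\sqrt{\beta^2-2r})\big)$ for $2r\le\beta^2$, and that this expectation is infinite otherwise. Let $X=\exp\big(pW_\tau+(\mu-p^2/2)\tau\big)$ for constants $p$ and $\mu$. Since $W_\tau=a-\beta\tau$, we get $\mathbb E[X^{-k}]=e^{-kaj}$, where $j$ is the largest real root of
$$\beta j-\mu+\frac{p^2}2+\frac k2(j-p)^2=0.\tag{18}$$
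If there is no real root, then $\mathbb E[X^{-k}]=\infty$.

**Lemma 7.1.** *Let $R_t=W_t+lt$, and suppose that $n>0$ satisfies*
$$2\gamma\beta n=l^2+2kln-kn^2.\tag{19}$$
*Then $m(R)=an$, and the constant proportion $q=(l+kn)/\gamma$ is optimal.*

*Proof.* Let $Z=\mathcal E(-lW)_\tau$. Every terminal wealth $X$ satisfies $\mathbb E[XZ]\le1$, so Hölder's inequality gives
$$\mathbb E[X^{-k}]\ge\mathbb E[Z^{k/\gamma}]^\gamma.$$
For the variable $Z^{-1/\gamma}$, equation (18) reads
$$\beta j-\frac{l^2}{2\gamma}+\frac k2\Big(j-\frac l\gamma\Big)^2=0.$$
By (19), $j=n/\gamma$ is a root. It is the largest root, because the constant term is nonpositive. Thus $m(R)\le an$.

Equation (19) is equivalent to $2\beta n=\gamma q^2-kn^2$. This says that $j=n$ solves (18) with $p=q$ and $\mu=ql$. So the proportion $q$ achieves at least $an$. □

*Sharpness in Theorem 4.1.* Let $\rho>1$, $K=K(\rho)$, and
$$n=\frac{\rho-1}{K-1}\in(0,1),\qquad2\gamma\beta=\frac1n+2k-kn>0.$$
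Then (19) holds for the pair $(1,n)$. It also holds for the pair $(\rho,Kn)$, because (10) gives
$$\Big(\frac1n+2k-kn\Big)-\Big(\frac{\rho^2}{Kn}+2k\rho-kKn\Big)=\frac{(K-\rho^2)(K-1)}{K(\rho-1)}-k(\rho-1)=0.$$
So the Sharpe ratios $1$ and $\rho$ give $m=an$ and $m=Kan$, respectively.

For the upper bound, take $\rho=\rho_+$ and
$$R_t=W_t+t,\qquad R'_t=(1-\sigma)W_t+(1+\delta)t.$$
For the lower bound, take $\rho=\rho_-$ and
$$R_t=W_t+\rho t,\qquad R_t'=(1+\sigma)W_t+(1-\delta)\rho t.$$
In each case equality holds for $m$. Since $kG=1-e^{-km}$, the ratio of the gains tends to the same constant as $a\downarrow0$. □

*Sharpness in Theorem 4.3(1) and proof of Theorem 4.3(2).* Let $\bar\kappa=\kappa^*$ in the first case, and let $\bar\kappa$ minimize $\Phi$ in the second. In both cases,
$$\Phi'(\bar\kappa)\ge0\quad\text{and}\quad\bar\kappa<1/\rho_-.$$
In the first case, the latter follows from $\kappa^*<\kappa_0\le1-\delta-\sigma\le1/\rho_-$. In the second, it follows from $\Phi'(1/\rho_-)=\gamma>0$. Put
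$$n:=\frac{1-\delta-\bar\kappa(1+\sigma)}{\bar\kappa(1-\bar\kappa)}>0,\qquad l:=\gamma-kn,\qquad\beta:=\frac{\gamma-kn^2}{2n}.$$
Consider the convex quadratic function
$$\begin{aligned}\varphi(\kappa)&:=2\beta\kappa n-2(1-\delta)l+(1+\sigma)^2+k(\kappa n-1-\sigma)^2\\&\ =-k\kappa(1-\kappa)n^2+2kn\big(1-\delta-\kappa(1+\sigma)\big)+\gamma(\kappa-\kappa_0).\end{aligned}$$
The second expression shows that $\varphi\le\Phi$ on $(0,1)$, with equality at $\bar\kappa$. The two functions are therefore tangent there, and
$$0\le\Phi'(\bar\kappa)=\varphi'(\bar\kappa)=2n\Big(\beta-k\frac{\delta+\sigma}{1-\bar\kappa}\Big).$$
Hence $\beta>0$. By Lemma 7.1, the model $R_t=W_t+lt$ has $m(R)=an$ and $\pi\equiv1$.

Let $R'_t=(1+\sigma)W_t+(1-\delta)lt$. For the wealth process $\mathcal E(R')$, equation (18) is $\varphi(j/n)=0$.

In the first case, the largest zero of $\varphi$ is $\kappa^*$. So $m[\mathcal E(R')]=\kappa^*m(R)$, and the ratio of the gains tends to $\kappa^*$ as $a\downarrow0$. In the second case, $\min_{\mathbb R}\varphi=\Phi(\bar\kappa)>0$. Then (18) has no real root, and the expected utility is $-\infty$. □

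### 7.2. Small jumps that prevent hedging

We prove the sharpness in Theorem 4.7. Let the filtration be generated by $W$ and two Poisson processes $\Pi^1,\Pi^2$ of intensity $1/2$, all independent. Take $h\in(0,T/2)$, an event $O\in\sigma(W_h)$ of probability $p\in(0,1)$, and $L>0$. Set
$$R=W+\int_0^\cdot\lambda\,dt,\qquad\lambda=L\,1_O1_{(T/2,T]},\qquad J_t=\varepsilon(\Pi^1-\Pi^2)_{t\wedge h}.$$
Then $d\langle J\rangle\le\varepsilon^2dt$, $|\Delta J|\le\varepsilon$, and $\lambda\Delta J=0$.

Let $Z=\mathcal E(-\lambda\cdot W)_T$. By Brownian martingale representation, the payoff $Z^{-1/\gamma}/\mathbb E[Z^{k/\gamma}]$ is replicable in $R$ from unit capital. Hence
$$e^{-km(R)}\le\mathbb E[Z^{k/\gamma}]^\gamma=\big(1-p+pe^{-kL^2T/(4\gamma^2)}\big)^\gamma.$$

In the model $R+J$, nonnegativity of $X=1+H\cdot(R+J)$ forces $|H|\le X_-/\varepsilon$ a.e. on $[0,h]$. Gronwall's inequality then gives
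$$\mathbb E[(X_h-1)^2]\le e^{(1+\varepsilon^{-2})h}-1.$$
Outside $O$, the process $X$ is a supermartingale after time $h$. By Jensen's inequality and the bound $X_h^{-k}\ge1-k(X_h-1)$,
$$e^{-km(R+J)}\ge1-p-k\big(e^{(1+\varepsilon^{-2})h}-1\big)^{1/2}.$$

Let $h\downarrow0$ and $L\to\infty$. The upper limit of $m(R+J)/m(R)$ is at most $1/\gamma$. That of $G(R+J)/G(R)$ is at most $p/(1-(1-p)^\gamma)$, which tends to $1/\gamma$ as $p\downarrow0$. □

These pairs satisfy (J0), (J1), and (J3). Thus (J2) cannot be dropped from Theorem 4.6.

### 7.3. Jump diffusions

In the notation of Section 4.3, suppose that
$$\Sigma\le\Lambda c,\qquad b=c\lambda,\qquad\int_0^T\lambda^\top c\lambda\,dD<\infty.$$
Then $\mathcal E(-\lambda\cdot M^c)$ is a deflator, and (J0) holds. This covers square-integrable Lévy models with a nondegenerate Brownian part. It also allows unbounded jumps and random coefficients.

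Let the perturbation satisfy
$$\widetilde\Sigma\le\varepsilon^2\Sigma,\qquad\Delta\widetilde R=\psi\,\Delta R,\qquad\tilde b=\zeta b,$$
for scalar processes $\psi$ and $\zeta$ bounded by $\varepsilon$. Then Assumption 4.5 holds.

If $\varepsilon\le1/(2\sqrt\Lambda)$, the characteristics of $R'$ satisfy $c'\ge c/4$ and $\Sigma/4\le\Sigma'\le9\Sigma/4$. So $(R',-\widetilde R)$ is a pair of the same type, with constants $9\Lambda$ and $2\varepsilon$. Both bounds of Theorem 4.6 therefore apply for small $\varepsilon$, with constants that depend only on $\gamma$ and $\Lambda$.
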